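\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\sc Proof }}{\hfill$\Box$\par\medskip}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\Del}{\mathrm{Del}}

\title{The Best Placement Condition for Omitting the Occur-Check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard mode-based conditions for running a definite program without the occur-check depend only on how variables are placed in argument positions. We determine the most general sufficient condition of this kind, for the Prolog selection rule, for arbitrary selection rules, and for delays until given arguments are ground. The condition is decidable and EXPTIME-complete, and can be tested in linear time for clauses and queries of bounded size. Whenever it fails, some program and query with the same placements of variables perform an unsound unification. It also implies Drabent's weak occur-check freeness, so conditions of this kind gain nothing from weakening that notion further. The corresponding best condition becomes undecidable if the check is to be omitted for one predicate only, or if two nested recursive types are distinguished.
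\end{abstract}

\section{Introduction}

Prolog leaves the occur-check out of unification, and a series of results explains when this does no harm. It began with well-moded and nicely moded programs \cite{CP94,AP94,Apt97}, later considered under delay declarations \cite{AL95}. Drabent \cite{Dra21,Dra22} added tidy programs, programs with weakly linear heads, and weakly tidy programs. He also showed that it is enough for one run of the unification algorithm to avoid a successful occur-check, where earlier work required this of all runs. Each of these conditions is only sufficient, and there are textbook programs which escape all of them (Example~\ref{ex.dutch}).

In discussing the limits of these methods, Drabent \cite[Section 4]{Dra21} notes what they share. They treat an argument as a whole, and look at groundness and at the placement of variables. He suggests types as a way of going further. This raises the question of where the series of refinements ends. Is there a best condition of this kind, and can it be checked?

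We answer both questions positively. The \emph{placement} of a variable in a clause says how many times it occurs in each argument. A \emph{placement condition} sees only the predicate symbols of each clause and the set of placements of its variables. All the conditions named above are placement conditions. We consider definite programs under the Prolog selection rule, under arbitrary selection rules, and under rules that wait until given arguments are ground. Our results are as follows.

\begin{itemize}
\item We characterize the most general placement condition under which every unification is sound without the occur-check (Theorem~\ref{th.main}). It says that, after groundness is propagated, no derivation outline contains a cycle of a certain kind. The same condition is the most general one for weak occur-check freeness. A small variant is the most general one for occur-check freeness in the classical sense.
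\item Both conditions are EXPTIME-complete, and decidable in linear time when the size of the clauses and the query is bounded (Theorem~\ref{th.decide}).
\item Under the Prolog rule or arbitrary rules, two natural refinements have no most general decidable condition. One is omitting the check for a single predicate while keeping it elsewhere (Theorem~\ref{th.local}). The other is distinguishing two types, one nested in the other. There the best condition is decidable exactly when the inner type has only constants (Theorem~\ref{th.sorts}).
\end{itemize}

The ingredients of the criterion have a history. Our cycles are a form of the alternating paths of pair-sharing analysis, introduced by S{\o}ndergaard \cite{Son86} for occur-check reduction; see also \cite{Kin00,LS02}. The propagation of groundness is the usual one \cite{AMSS98}. For a single equation set, absence of cycles amounts to a known sufficient condition \cite{DFT91}, \cite[Lemma 7.5]{Apt97}. Deransart and Ma{\l}uszy\'nski \cite{DM85} linked the occur-check to circularity of attribute grammars, whose exponential cost is classical \cite{JOR75}. Placements are the $\omega$-sharing groups of Amato and Scozzari \cite{AS10}, who give an optimal abstract operator for a unification step. Optimality of single steps does not imply that an analysis is exact for whole derivations. Exactness for whole programs, its complexity, and the points at which decidability is lost are, to our knowledge, new.

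\subsection*{Preliminaries}

We follow \cite{Apt97} for standard notions. Programs are finite sets of definite clauses. The alphabet contains a constant $a$ and a binary symbol $f$, whether or not they occur in the program.

The Martelli--Montanari algorithm (MMA) repeatedly chooses an equation from a finite set and performs one of these actions:
\begin{center}
\begin{tabular}{lll}
(1) & $g(s_1,\ldots,s_k)\doteq g(t_1,\ldots,t_k)$ & replace it by $s_1\doteq t_1,\ldots,s_k\doteq t_k$\\
(2) & $g(\ldots)\doteq h(\ldots)$, \ $g\neq h$ & fail\\
(3) & $X\doteq X$ & remove it\\
(4) & $t\doteq X$, \ $t$ not a variable & swap its sides\\
(5) & $X\doteq t$, \ $X\notin\Var(t)$, $X$ occurs elsewhere & apply $\{X/t\}$ to the other equations\\
(6) & $X\doteq t$, \ $X\in\Var(t)$, $t\neq X$ & fail
\end{tabular}
\end{center}
Every run terminates, with failure or with a solved form representing an mgu. An equation set is \emph{NSTO} if no run on it performs (6) \cite{DFT91}, and \emph{WNSTO} if some run does not perform (6) \cite{Dra21}.

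An \emph{i-solution} of an equation set is a solution in possibly infinite terms. Actions (1), (3), (4) and (5) preserve the set of i-solutions. Colmerauer's algorithm without the occur-check \cite{Col82} succeeds exactly when an i-solution exists; see \cite[Lemmas 7, 9, 10]{Dra22}. We call an equation set {\bf unsafe} if it has an i-solution but no unifier, and {\bf safe} otherwise. So omitting the check gives a wrong result precisely for the unsafe sets. Every run of MMA on an unsafe set ends with (6). Hence
\[
\text{NSTO}\ \Rightarrow\ \text{WNSTO}\ \Rightarrow\ \text{safe}.
\]

\begin{lemma}\label{lem.basic}
Let $\theta$ be an mgu of $E_0$.
\begin{enumerate}
\item Any other mgu of $E_0$ is $\theta$ followed by a renaming.
\item $E_1\theta$ is unifiable iff $E_0\cup E_1$ is. If $\eta$ is an mgu of $E_1\theta$, then $\theta\eta$ is an mgu of $E_0\cup E_1$.
\item $E_1\theta$ has an i-solution iff $E_0\cup E_1$ has one.
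\end{enumerate}
\end{lemma}
\begin{proof}
For 1 and 2 see \cite[Chapter 2]{Apt97}. In 3 we may assume, by 1, that $\theta$ is computed by MMA. Then each i-solution $\rho$ of $E_0$ solves the solved form, so $\rho=\theta\rho$. Thus an i-solution of $E_0\cup E_1$ solves $E_1\theta$. Conversely, if $\rho$ solves $E_1\theta$, then $\theta\rho$ solves $E_0\cup E_1$.
\end{proof}

A \emph{control} says which atoms may be selected. Under $\LD$ it is the leftmost one. Under $\Del(I)$, where $I$ is a set of argument positions of predicates, it is any atom whose arguments at these positions (its \emph{$I$-arguments}) are ground. So $\Del(\emptyset)$ covers all selection rules, and $\Del(I)$ covers the rules compatible with a moding whose input positions are $I$ \cite{Dra21}. For $\LD$ we put $I=\emptyset$.

Consider a finite SLD-derivation for a program $P$ and a query $Q$ which obeys the control. The unification $A\doteq H$ is \emph{available} if $A$ may be selected in its last query and $H$ is a standardized apart clause head with the same predicate symbol. The pair $(P,Q)$ is \emph{occur-check free}, \emph{weakly occur-check free} or \emph{safe} if all available unifications are, respectively, NSTO, WNSTO or safe.

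Suppose that an available unification is reached after $n-1$ resolution steps, and count it as step $n$. Take the atom selected at step $j$ as it is written in $Q$ or in the clause variant it comes from, with no substitution applied. Let $F_j$ be the list of equations between its arguments and those of the head used at step $j$. We write $F_{<n}$ for $F_1,\ldots,F_{n-1}$, and $F_{\le n}$ likewise. By Lemma~\ref{lem.basic}, the composition $\theta$ of the first $n-1$ mgus is an mgu of $F_{<n}$. Action (1) turns the available unification into $F_n\theta$, and this set is unsafe iff $F_{\le n}$ is unsafe.

\section{Placement conditions}
\subsection{Patterns}\label{sec.patterns}

We treat a query as a clause without a head.

\begin{definition}
A {\bf place} of a clause is an argument position of one of its atoms. The {\bf placement} of a variable is the function giving its number of occurrences in each place. The {\bf pattern} of a clause is obtained by keeping one variable of each placement, and replacing each argument by the multiset of the occurrences of kept variables in it. Patterns are considered up to renaming.

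Pairs $(P,Q)$ and $(P',Q')$ are {\bf similar} if $P$ and $P'$ have the same set of patterns, and $Q$ and $Q'$ have the same pattern. A {\bf placement condition} is a class of pairs closed under similarity.
\end{definition}

For instance, the clause $p([X,Y|\mathit{Xs}],[Y,X|\mathit{Ys}])\gets p(\mathit{Xs},\mathit{Ys})$ has the pattern
\[
p(\{X,\mathit{Xs}\},\{X,\mathit{Ys}\})\gets p(\{\mathit{Xs}\},\{\mathit{Ys}\}).
\]
A pattern carries the same information as the sequence of predicate symbols together with the set of placements.

The following conditions from \cite{AP94,Dra21} are placement conditions, for fixed modings and hence also when modings are merely required to exist:
\begin{itemize}
\item well-moded with output linear heads;
\item nicely moded with input linear heads;
\item tidy, and weakly tidy;
\item having weakly linear heads, with or without being well-3-moded.
\end{itemize}
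Indeed, each requirement of linearity, of variable disjointness or of a defining occurrence forbids certain placements. The relation between body atoms which tidiness requires to be acyclic is determined by the set of placements. Weak tidiness is tidiness after the variables with certain placements are made ground.

We say that $(P,Q)$ has a property {\bf robustly} if every pair similar to it has that property. The robustly safe pairs form a placement condition which implies safety, and which contains every placement condition that implies safety. The same holds for the two kinds of occur-check freeness. These definitions quantify over infinitely many programs, and the task is to make them effective.

\subsection{The criterion}

The next definition applies to lists of equations whose sides are terms, or multisets of variables.

\begin{definition}
A {\bf cycle} is a sequence $o_1,o_1',\ldots,o_L,o_L'$ ($L\ge1$) of variable occurrences such that, for each $j$,
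\begin{itemize}
\item $o_j$ and $o_j'$ lie on opposite sides of one equation, which the cycle is said to \emph{cross}, and
\item $o_j'$ and $o_{j+1}$ are distinct occurrences of one variable, where $o_{L+1}=o_1$.
\end{itemize}
An occurrence may appear in the sequence more than once. A cycle {\bf avoids} a set of variables if none of them occurs on it. A list with no cycle is {\bf acyclic}.

A set $D$ of variables is {\bf closed} for an equation if it contains all the variables of the left side exactly when it contains all those of the right side.
\end{definition}

A plan is the outline of a derivation, made of patterns and with no substitutions.

\begin{definition}
A {\bf plan} of length $n\ge1$ for $(P,Q)$ starts with the pattern of $Q$. Its step $j$ selects an atom $A$ and replaces it by the body of a fresh copy of a pattern of $P$, whose head $H$ has the same predicate symbol as $A$. The step yields the list $E_j$ of equations between the corresponding arguments of $A$ and $H$.

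Under $\LD$, the atom $A$ must be leftmost. Under $\Del(I)$, each variable in an $I$-argument of $A$ must occur in $E_{<j}$.

Let $G$ be the least set which contains the variables in the $I$-arguments of the $n$ selected atoms and is closed for all equations of $E_{\le n}$. Define $G^-$ in the same way, but with closure required only for $E_{<n}$. A cycle of the plan is a cycle of $E_{\le n}$.
\end{definition}

The least sets exist because closed sets are preserved by intersection, and $G^-\subseteq G$. Informally, $G^-$ holds the variables known to be ground before the last step, and $G$ those known to be ground if that step succeeds. Note that each place of each copy is a side of at most one equation.

\begin{theorem}\label{th.main}
Fix a control $\LD$ or $\Del(I)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $(P,Q)$ is robustly safe;
\item[(b)] $(P,Q)$ is robustly weakly occur-check free;
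\item[(c)] no plan for $(P,Q)$ has a cycle avoiding $G$.
\end{enumerate}
Moreover, $(P,Q)$ is robustly occur-check free iff no plan for it has a cycle avoiding $G^-$.
\end{theorem}

The proof is given in Section~\ref{sec.proof}. We first relate cycles to modes. A {\bf core} of a list of equations is a nonempty sublist $K$ in which every side of every equation contains a variable that occurs at least twice in $K$.

\begin{lemma}\label{lem.core}
For a finite list $E$ of equations the following are equivalent:
\begin{enumerate}
\item $E$ is acyclic;
\item $E$ has no core;
\item $E$ can be ordered and oriented as $s_1\doteq t_1,\ldots,s_m\doteq t_m$ so that each variable of $t_i$ occurs only once in the first $i$ equations.
\end{enumerate}
\end{lemma}
\begin{proof}
The equations crossed by a cycle form a core. Conversely, given a core, choose in each side an occurrence together with a partner, that is, another occurrence in the core of the same variable. Start at any occurrence $o_1$ in the core. Let $o_j'$ be the chosen occurrence on the side opposite to $o_j$, and let $o_{j+1}$ be its partner. The sequence is eventually periodic, and a period is a cycle. So 1 and 2 are equivalent.

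If $E$ is nonempty and has no core, then $E$ itself is not a core. So some equation has a side all of whose variables occur only once in $E$. Put this equation last, with that side on the right, and order the others by induction. Conversely, given 3, the right side of the last equation of any sublist shows that the sublist is not a core.
\end{proof}

\begin{corollary}\label{cor.modes}
$(P,Q)$ is robustly safe iff the equations of each plan, with the variables of $G$ erased, can be ordered and oriented as in Lemma~\ref{lem.core}.3.
\end{corollary}

Orienting an equation means giving a mode to one argument of one call. The argument is input if $t_i$ comes from the head, and output otherwise. So the two ideas behind weakly tidy programs, discarding ground variables and requiring linearity of the rest, are together complete for robust safety. What has to be added is the freedom to choose modes separately for each call of each plan, and to order single arguments rather than atoms.

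\subsection{Examples}

\begin{example}\rm
Take the unit clause $p(X,X,X)$ and the query $p(a,Y,f(Y,a))$, under $\LD$. The only plan has the equations $\{\}\doteq\{X\}$, $\{Y\}\doteq\{X\}$, $\{Y\}\doteq\{X\}$. The last two form a core, $G=\{X,Y\}$ and $G^-=\emptyset$. The pair is robustly safe, but not robustly occur-check free.
\end{example}

\begin{example}\label{ex.dutch}\rm
The following Dutch flag program is adapted from \cite[Chapter 15]{SS94}. It fills three difference lists joined in series.
\[
\begin{array}{l}
\mathit{dutch}(\mathit{Xs},\mathit{Ys})\gets d(\mathit{Xs},\mathit{Ys},W,W,B,B,[\,]).\\
d([r(X)|\mathit{Xs}],[r(X)|R],R',W,W',B,B')\gets d(\mathit{Xs},R,R',W,W',B,B').\\
d([w(X)|\mathit{Xs}],R,R',[w(X)|W],W',B,B')\gets d(\mathit{Xs},R,R',W,W',B,B').\\
d([b(X)|\mathit{Xs}],R,R',W,W',[b(X)|B],B')\gets d(\mathit{Xs},R,R',W,W',B,B').\\
d([\,],R,R,W,W,B,B).
\end{array}
\]
Let $Q=\mathit{dutch}(t,Y)$, where $t$ is any term and $Y\notin\Var(t)$.

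The first clause is tidy only if positions 3--6 of $d$ are input, and then the last head is not input linear. So the program is tidy under no moding, nor is it nicely moded with input linear heads. The other conditions of Section~\ref{sec.patterns} need position 4 or 5 to be ground whenever $d$ is called. This fails at the first call under the Prolog selection rule.

Now take any plan under $\Del(\emptyset)$. It is a chain. We exclude its equations from a possible core one by one, each time using a side whose variables occur only once in the equations still left. The side $\{Y\}$ excludes the second equation of the first step. The equations for position 2 of $d$ are then excluded from the top of the chain down, using the sides from the calls. Those for position 3 are excluded from the bottom up, using the sides from the heads. Positions 4, 5, 6 and 7 follow in the same alternating way. Finally the first arguments are excluded from the bottom up. So there is no core, and the program with $Q$ is occur-check free under every selection rule.
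\end{example}

\section{Proof of the criterion}\label{sec.proof}

In Theorem~\ref{th.main}, (b) implies (a) because WNSTO sets are safe. We show that (c) implies (b) and that (a) implies (c), and treat the statement about $G^-$ alongside.

\subsection{Sufficiency}

Removing equations creates no cycle, so it does not matter that MMA merges equal equations.

\begin{lemma}\label{lem.acyclic}
Let $E$ be an acyclic list of equations between terms.
\begin{enumerate}
\item If $E$ consists of $X\doteq t$ and a list $E'$, then $X\notin\Var(t)$, and $X\doteq t$ together with $E'\{X/t\}$ is acyclic.
\item $E$ is NSTO.
\item If $E=E_0,E_1$ and $\theta$ is an mgu of $E_0$, then $E_1\theta$ is acyclic.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $x_0$ be the left side of $X\doteq t$, viewed as an occurrence. An occurrence $y$ of $X$ in $t$ would give the cycle $x_0,y$. So $X\notin\Var(t)$.

Suppose that the new list has a cycle. It does not cross $X\doteq t$, since $X$ now occurs only once. Each occurrence in $E'\{X/t\}$ is either an old occurrence from $E'$, or a pair $(x,y)$ of an occurrence $x$ of $X$ in $E'$ and an occurrence $y$ in $t$. Replace each $(x,y)$ on the cycle by $x$. Occurrences on opposite sides of an equation stay so. It remains to repair the links between $o_j'$ and $o_{j+1}$.
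\begin{itemize}
\item If both are old, or they are $(x,y)$ and $(x',y')$ with $x\neq x'$, nothing is needed.
\item If they are $(x,y)$ and an old occurrence, insert $x_0,y$ between them. If they come in the opposite order, insert $y,x_0$.
\item If they are $(x,y)$ and $(x,y')$, then $y\neq y'$. Insert $x_0,y,y',x_0$.
\end{itemize}
The result is a cycle of $E$, a contradiction.

2. Actions (1), (3) and (4) create no cycle. By 1, neither does (5), and (6) is not applicable to an acyclic set.

3. Run MMA on $E_0$, and apply the substitutions $\gamma_1,\ldots,\gamma_k$ of action (5) also to $E_1$. The combined list stays acyclic. The run ends in a solved form, representing an mgu $\theta_0$. Applying 1 to each equation of the solved form shows that $E_1\gamma_1\cdots\gamma_k\theta_0$ is acyclic. Now $\gamma_i\theta_0=\theta_0$, because $\theta_0$ unifies the equation from which $\gamma_i$ came. So $E_1\theta_0$ is acyclic, and so is its variant $E_1\theta$.
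\end{proof}

Let $\Gamma(\theta)$ be the set of variables $X$ for which $X\theta$ is ground. It is closed for every equation that $\theta$ unifies.

\begin{lemma}\label{lem.ground}
Let $\theta$ be an mgu of $E_0$. If no cycle of $E_0,E_1$ avoids $\Gamma(\theta)$, then $E_1\theta$ is acyclic.
\end{lemma}
\begin{proof}
Let $\sigma$ be the restriction of $\theta$ to $\Gamma(\theta)$. Then $E_0\sigma,E_1\sigma$ is acyclic. As $\sigma\theta=\theta$, the substitution $\theta$ unifies $E_0\sigma$. Let $\eta$ be an mgu of $E_0\sigma$, with $\theta=\eta\delta$. Then $\sigma\eta$ unifies $E_0$ and $\theta=\sigma\eta\delta$, so $\sigma\eta$ is an mgu of $E_0$. Hence $E_1\theta$ is a variant of $E_1\sigma\eta$, which is acyclic by Lemma~\ref{lem.acyclic}.3.
\end{proof}

Consider now a pair similar to $(P,Q)$ and an available unification for it, with $F_1,\ldots,F_n$ and $\theta$ as in the Preliminaries. Replace the query and the clause variants by their patterns. Let $\pi$ send each variable to the pattern variable with its placement. The variables of an argument are exactly the $\pi$-preimages of the variables of the corresponding multiset.

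This gives a plan for $(P,Q)$. Under $\LD$ that is clear. Under $\Del(I)$, a variable in an $I$-argument of the $j$-th selected atom is made ground by an mgu of $F_{<j}$, so it occurs in $F_{<j}$.

\begin{lemma}\label{lem.project}
Let $\Gamma$ contain the variables in the $I$-arguments of the selected atoms, and be closed for $F_{\le n}$ (respectively $F_{<n}$). If $F_{\le n}$ has a cycle avoiding $\Gamma$, then the plan has a cycle avoiding $G$ (respectively $G^-$).
\end{lemma}
\begin{proof}
Let $D$ be the set of pattern variables all of whose preimages are in $\Gamma$. A multiset has all its variables in $D$ iff the corresponding argument has all its variables in $\Gamma$. So $D$ meets the requirements defining $G$ (respectively $G^-$), and therefore contains that set.

Map the $k$-th occurrence of $X$ in an argument to the $k$-th occurrence of $\pi(X)$ in the corresponding multiset. Distinct occurrences of one variable stay distinct, so cycles go to cycles. Also, $X\notin\Gamma$ implies $\pi(X)\notin D$.
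\end{proof}

Suppose that the plan has no cycle avoiding $G^-$. By Lemma~\ref{lem.project}, no cycle of $F_{\le n}$ avoids $\Gamma(\theta)$. By Lemmas~\ref{lem.ground} and~\ref{lem.acyclic}, $F_n\theta$ is NSTO, as required.

Now suppose only that the plan has no cycle avoiding $G$. We construct a run of MMA on $F_n\theta$ without action (6). In its first phase, the run acts only on equations with a ground side, for as long as possible. Action (6) does not apply to such equations, and the equations derived from them again have a ground side. If (2) is performed, we are done.

Otherwise, let $F''$ consist of those equations of $F_n$ whose instances never have a ground side during this phase, and let $F'$ be the rest. The phase transforms $F'\theta$, preserving its unifiers, into a set $S$ of equations $X\doteq u$, where $u$ is ground and $X$ occurs nowhere else. So $S$ represents an mgu $\eta$ of $F'\theta$. The equations of $F''\theta$ are only instantiated, and the current set is $S\cup F''\theta\eta$.

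By Lemma~\ref{lem.basic}, $\theta\eta$ is an mgu of $F_{<n},F'$, so $\Gamma(\theta\eta)$ is closed for these equations. It is also closed for $F''$, since no side in $F''\theta\eta$ is ground. By Lemma~\ref{lem.project}, no cycle of $F_{\le n}$ avoids $\Gamma(\theta\eta)$. By Lemma~\ref{lem.ground}, $F''\theta\eta$ is acyclic. No cycle can cross an equation of $S$. So the current set is acyclic, and the rest of the run does not perform (6). Thus (c) implies (b).

\subsection{Necessity}\label{sec.necessity}

Let $D$ be $G$ or $G^-$, and let a plan have a cycle $o_1,o_1',\ldots,o_L,o_L'$ avoiding $D$. We have to choose terms for all the multisets so that the cycle forces an infinite term. The difficulty is that every variable occurrence of the plan must be present, and none of them may cause a clash. We arrange that every variable outside $D$ can take the value $\Omega$, the infinite term with $\Omega=f(\Omega,\Omega)$.

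Each variable of $D$ is kept. Each other variable $X$ is replaced by $2L+1$ variables $X^1,\ldots,X^{2L+1}$, all with the placement of $X$. So an occurrence $o$ of $X$ gives rise to \emph{copies} $(o,1),\ldots,(o,2L+1)$. The copy $(o,k)$ is an occurrence of $X^k$, and has to be used exactly once, in the place of $o$.

Write $\langle u\rangle=u$ and $\langle u_1,u_2,\ldots,u_r\rangle=f(u_1,\langle u_2,\ldots,u_r\rangle)$. Let $X_j$ be the variable at $o_j$. Indices $j+1$ and $j-1$ are read cyclically in $\{1,\ldots,L\}$.

Call an equation of the plan \emph{good} if $D$ is closed for it. All equations of $E_{<n}$ are good, and so are those crossed by the cycle. If $D=G$, all equations are good. Take a good equation. Let $x_1,\ldots,x_p$ and $y_1,\ldots,y_q$ be the occurrences of variables of $D$ in its left and right side. Replace it by
\[
\langle x_1,\ldots,x_p,\underbrace{a,\ldots,a}_{q},s\rangle\ \doteq\ \langle \underbrace{a,\ldots,a}_{p},y_1,\ldots,y_q,t\rangle .
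\]
If the equation has no variable outside $D$, let $s=t=a$. Otherwise both sides have such a variable. Then $s$ and $t$ are tuples $\langle\cdots\rangle$ of equal length. They have one component for each $j$ such that $o_j,o_j'$ lie in this equation, in increasing order of $j$, and one final component. The component for $j$ is
\[
X_j^{\,j}\quad\text{on the side of }o_j,\qquad\qquad f(X_{j+1}^{\,j+1},X_{j+1}^{\,L+j})\quad\text{on the side of }o_j'.
\]
It uses the copies $(o_j,j)$, $(o_j',j+1)$ and $(o_j',L+j)$. No copy is used twice. Indeed, an index $k\le L$ is used only with $o_k$ and $o_{k-1}'$, which are distinct, and an index $L+j$ is used only once. The final component of each side is the tuple of its unused copies. It is nonempty, as the index $2L+1$ has not been used.

In a place which is not a side of a good equation, put any term with the required variable occurrences. Each pattern copy in the plan has now become a clause with that pattern. Let $Q'$ be the query so obtained, and let $P'$ be $P$ with the new clauses added. Then $(P',Q')$ is similar to $(P,Q)$. Let $F_j$ be the term equations obtained from $E_j$, and let $F^{\rm g}$ be those obtained from the good equations.

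The set $F^{\rm g}$ is unsafe. To get an i-solution, map the variables of $D$ to $a$ and all others to $\Omega$. This works because $s$ and $t$ are either both $a$, or both built from $f$ and variables mapped to $\Omega$. On the other hand, a unifier would bind each $X_j^{\,j}$ to a larger term than $X_{j+1}^{\,j+1}$, which is impossible around a cycle.

Let $m\le n$ be least such that $F_{\le m}$ is not unifiable. By Lemma~\ref{lem.basic}, the first $m-1$ steps form an SLD-derivation for $(P',Q')$. These steps and the selection at step $m$ obey the control. Under $\LD$ this is clear. Under $\Del(I)$, each variable in an $I$-argument of the $j$-th selected atom is in $D$ and occurs in $F_{<j}$, and every unifier of $F_{<j}$ binds it to $a$. So the unification of step $m$ is available.

If $D=G$ or $m<n$, then $F_{\le m}\subseteq F^{\rm g}$ has an i-solution. The available unification is then unsafe, and in particular not NSTO. This proves that (a) implies (c).

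There remains the case $D=G^-$ and $m=n$. Let $\theta$ be an mgu of $F_{<n}$. By Lemma~\ref{lem.basic}, the subset $(F_n\cap F^{\rm g})\theta$ of $F_n\theta$ is unsafe, so a run of MMA on it ends with (6). The same actions can be performed on $F_n\theta$, which is therefore not NSTO. This completes the proof of Theorem~\ref{th.main}.\hfill$\Box$

\section{Deciding the criterion}

A program usually has infinitely many plans. However, variables are local to clauses, so a core can be checked one clause at a time.

\begin{theorem}\label{th.decide}
Let $P$ have $N$ clauses, and let $Q$ and each clause have at most $c$ symbols. Under $\LD$ or $\Del(I)$, robust safety and robust occur-check freeness of $(P,Q)$ are decidable in time $(N+1)\cdot2^{O(c)}$. Both problems are EXPTIME-complete, under $\LD$ and under $\Del(\emptyset)$.
\end{theorem}
\begin{proof}
View a plan as a finite tree. Its nodes are the pattern copies, its root is the query, and each selected atom leads to a child. A tree of this form comes from a plan iff the following holds in each node.
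\begin{itemize}
\item Under $\LD$: the selected atoms form a prefix of the body. Below each of them, except possibly the last, the subtree is \emph{complete}, that is, has no unselected body atom.
\item Under $\Del(I)$: the selected atoms can be ordered so that each variable in an $I$-argument of one of them occurs in the head or in an earlier one.
\end{itemize}
These conditions are clearly necessary. When they hold, a depth-first traversal in the given order is a plan.

By Lemma~\ref{lem.core}, a plan has a cycle avoiding $G$ iff a core remains after erasing some closed set $D$ containing the variables of the $I$-arguments of selected atoms. To describe $D$ and the core, choose in each node a subset of its variables, and mark some places of its head and of its selected atoms. The \emph{interface} of an atom records which of its arguments have all their variables in $D$, and which are marked. The requirements are then:
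\begin{enumerate}
\item $D$ contains the variables in the $I$-arguments of the selected atoms;
\item each marked place contains a variable outside $D$ which occurs at least twice in the marked places of its node;
\item each selected atom has the same interface as the head of the corresponding child;
\item some place is marked.
\end{enumerate}
Let the \emph{state} of a subtree consist of the predicate symbol and the interface of its head, and of two bits saying whether it is complete and whether it contains a mark. The conditions at a node depend only on the choices made there and on the states of its children. These data also determine the state of the node.

For each pattern there are $2^{O(c)}$ combinations of such data. Each is checked in time polynomial in $c$, the ordering under $\Del(I)$ being found greedily. A valid combination gives a propositional Horn rule, deriving the state of the node from those of its children. Condition (c) fails iff a state of the query containing a mark is derivable. This is decided in time linear in the total size of the rules \cite{DG84}.

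For $G^-$ we also designate the node created by the last step. It is a non-root node with no selected atom. Under $\LD$ it is reached from the root by always following the last selected atom. Under $\Del(I)$, the atom leading to it must be last in some admissible ordering in its parent; this suffices, as that step can then be postponed to the end. Two more bits enforce these conditions. They say whether the root of a subtree is the designated node, and whether the subtree contains it. On the edge to that node, requirement 3 compares only the marks.

The lower bound is proved in Appendix~\ref{app.hard}.
\end{proof}

So no polynomial-time test captures robust safety. A condition asking for a polynomial-size annotation, such as a few modings, which passes a polynomial-time check cannot capture it unless $\mathrm{NP}=\mathrm{EXPTIME}$.

\section{Two refinements}
\subsection{Omitting the check for one predicate}

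When a program is not safe, one would like to keep the occur-check only where it is needed, as in \cite{CP94,AP94}. Call a predicate $e$ \emph{safe in} $(P,Q)$ if all available unifications of $e$-atoms are safe. The derivations leading to them are ordinary SLD-derivations, so the check is in force for the other predicates.

The earlier steps may now contain cycles while their solutions have to be finite. This can force groundness which propagation does not detect, an effect observed in \cite{AS10}. We use it to count.

Let $M$ be a two-counter machine, started with both counters zero. The set of such machines that do not halt is not recursively enumerable \cite{Min67}. For instructions on the first counter, the program $P_M$ has the clauses
\[
\begin{array}{ll}
p_l(U,X,Y)\gets p_k(U,f(U,X),Y) & \text{for ``$l$: increment and go to $k$'',}\\[.5ex]
p_l(U,f(U,X),Y)\gets p_k(U,X,Y) & \text{for ``$l$: if positive, decrement and go to $k$,}\\
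p_l(U,a,Y)\gets p_m(U,a,Y) & \text{\qquad\ \ otherwise go to $m$''.}
\end{array}
\]
The second counter is treated likewise in the third argument. There are two more clauses:
\[
p_{\rm halt}(g(Z),X,Y)\gets e(Z,h(Z)).\qquad\qquad e(V,V).
\]
The query $Q_M$ is $p_{\rm start}(g(W),a,a)$. For now, both $g(t)$ and $h(t)$ abbreviate $f(t,a)$. No query in a derivation has more than one atom, so $\LD$ and $\Del(\emptyset)$ coincide.

\begin{lemma}\label{lem.counter}
If $M$ halts, then an unsafe unification of an $e$-atom is available for $(P_M,Q_M)$. If $M$ does not halt, then every $e$-atom reached in a derivation for a similar pair is ground.
\end{lemma}
\begin{proof}
If $M$ halts, the derivation following its run reaches a variant of $e(W,h(W))$. Its unification with $e(V,V)$ is unsafe.

Consider a derivation for a similar pair which reaches an $e$-atom, and let $\theta$ be the composition of its mgus. Let the \emph{weight} of a term $t$ be the number of variable occurrences in $t\theta$. Give each pattern variable the total weight of the variables with its placement. The weight of an argument is then the sum of the weights in its multiset, and unified arguments have equal weights.

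Hence the first arguments of all the $p_l$-atoms have the same weight $u$. The weights of the other two arguments start at 0. An increment clause adds $u$ to one of them. A decrement clause requires it to be at least $u$, and subtracts $u$. A clause for the zero case requires it to be 0. If $u>0$, then by induction the derivation follows the run of $M$, with the weights equal to $u$ times the counters. In that case $M$ halts. If $u=0$, then all variables with the placement of $Z$ become ground, and so does the $e$-atom.
\end{proof}

An equation with a ground side is NSTO. So we obtain:

\begin{theorem}\label{th.local}
Under $\LD$ or $\Del(\emptyset)$, the set of triples $(P,Q,e)$ such that $e$ is safe in all pairs similar to $(P,Q)$ is not recursively enumerable. The same holds if the unifications of $e$-atoms are required to be WNSTO, or NSTO.
\end{theorem}

Thus every decidable placement condition sufficient for this property misses some similarity class, and can be improved by adding that class.

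\subsection{Types}

Consider a language with two sorts, \emph{outer} and \emph{inner}. Variables and argument positions have sorts, and all terms and solutions, finite or not, are well-sorted. A function symbol with an inner result (an \emph{inner symbol}) has only inner arguments. The alphabet contains at least
\[
a:\text{outer},\qquad f:\text{outer}\times\text{outer}\to\text{outer},\qquad g:\text{inner}\to\text{outer},\qquad b:\text{inner}.
\]
So outer terms are containers of inner data. The placement of a variable now includes its sort. Similarity and robust safety refer to well-sorted pairs.

\begin{theorem}\label{th.sorts}
Fix such an alphabet, and the control $\LD$ or $\Del(\emptyset)$. If all inner symbols are constants, then robust safety is decidable in exponential time: it holds iff condition (c) holds after the inner variables are erased. Otherwise the set of robustly safe pairs is not recursively enumerable.
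\end{theorem}

For the proof see Appendix~\ref{app.sorts}. The first case fits SAT solvers of the kind mentioned in \cite[Section 4]{Dra21}, with truth values as the inner sort. For instance, the only non-linear head of the solver $P_1$ of \cite{Dra18} is $\mathit{sat\_cl}([\mathit{Pol}\mbox{-}\mathit{Pol}|\mathit{Pairs}])$. Once $\mathit{Pol}$ is erased, all heads are linear, and every plan satisfies Lemma~\ref{lem.core}.3. So the solver is safe for every well-sorted query. The second case already includes binary trees of natural numbers.

\section{Comments}

Optimality here is relative to what a placement condition sees. The query $e(X,X)$ with the clause $e(V,V)$ is safe, but it is similar to $e(X,f(X,a))$, so no sufficient placement condition accepts it. Analyses that inspect function symbols, or tell a variable from a compound term, are not bounded by Theorem~\ref{th.main}. Neither are conditions that count how many variables of a clause have the same placement, since Section~\ref{sec.necessity} changes this number. None of the conditions listed in Section~\ref{sec.patterns} uses it. We leave open whether the best condition stays decidable when it may be used.

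Safety concerns individual unifications, as in the earlier work. A program which is not safe may still give only correct answers, because the branches with unsound steps may fail later.

\paragraph{Conclusions}
For the three kinds of control considered, the search for more general placement conditions for omitting the occur-check has a decidable end point. Groundness and linearity are all that is needed, provided that modes may vary between calls and derivations. WNSTO is exactly the right notion at this level, as any placement condition that guarantees soundness also guarantees WNSTO. Placing the checks selectively, or using nested recursive types, can give further results, but in those settings every decidable sufficient condition can be improved.

\appendix
\section{Appendix. The lower bound in Theorem~\ref{th.decide}}\label{app.hard}

EXPTIME equals alternating polynomial space \cite{CKS81}, and is closed under complement. Take an alternating machine and an input on which it stays within $s$ tape cells, with $s$ polynomial in the input length. Assume that it has two moves for each non-final state and scanned symbol.

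For each state $q$ and head position $i$ we use a predicate $p_{q,i}$. It has two \emph{wire} arguments, followed by one \emph{tape} argument for each pair of a cell and a tape symbol. Let $T_{i,\gamma}$ be the following tuple of tape arguments. At $(k,\beta)$ with $k\neq i$ it has a variable $X_{k,\beta}$. At $(i,\gamma)$ it has a variable $W$, and at the other pairs $(i,\beta)$ it has $a$.

Suppose that in state $q$, scanning $\gamma$ in cell $i$, move $r\in\{1,2\}$ writes $\gamma_r$ and leads to state $q_r$ and cell $i_r$. The clauses are
\[
\begin{array}{ll}
p_{q,i}(U,V,T_{i,\gamma})\gets p_{q_r,i_r}(U,V,T_{i,\gamma_r}) & q\text{ existential},\ r=1,2,\\
p_{q,i}(U,V,T_{i,\gamma})\gets p_{q_1,i_1}(U,U',T_{i,\gamma_1}),\ p_{q_2,i_2}(U',V,T_{i,\gamma_2}) & q\text{ universal},\\
p_{q,i}(U,U,T) & q\text{ accepting},
\end{array}
\]
where $T$ is a tuple of distinct fresh variables. Clauses with a move leaving the $s$ cells are omitted. The query is $p_{q_0,1}(Z,Z,T_0)$, where $q_0$ is the initial state, and $T_0$ has $Z$ at the pairs describing the initial tape and $a$ elsewhere. The construction takes polynomial time. Distinct variables of a clause have distinct placements, so we identify clauses with their patterns.

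We prove two claims. If the machine accepts, then some plan under $\LD$ has a cycle avoiding $G$. If some plan under $\Del(\emptyset)$ has a cycle avoiding $G^-$, then the machine accepts. Since $G^-\subseteq G$ and every plan under $\LD$ is a plan under $\Del(\emptyset)$, this gives all four lower bounds.

A finite accepting computation tree gives a complete plan under $\LD$, in which each call corresponds to a configuration. Let $D$ consist of the variables at those tape places of heads which do not describe the current tape. Then $D$ is closed for all equations, so $G\subseteq D$. The variables in wire places are outside $D$, and each occurs in exactly two wire places. Hence the wire equations form a core after $G$ is erased.

Conversely, let $K$ be a core of a plan with $G^-$ erased. If $K$ contained tape equations, take one of greatest depth in the tree. Its side from the head has at most one variable occurrence. The other occurrences of that variable are in tape places of the body, so they are not in $K$. This contradicts the definition of a core. So $K$ consists of wire equations.

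Form a graph on the wire places. Join the two places of each variable and the two sides of each equation. Also join the two wire places of each unselected atom by an auxiliary edge. This graph is a single circuit: it is so for the query alone, and each step replaces an auxiliary edge by a path. If an equation is in $K$, then the other wire places of its two variables are sides of equations in $K$. Following the circuit, we see that there is no auxiliary edge and that $K$ contains all wire equations. So the plan is complete and $Z\notin G^-$.

The last step of a complete plan uses a unit clause. Hence $G^-$ is closed for the equations of all steps that use other clauses. We show, from the root down, that each call corresponds to a configuration, and that the places describing its tape hold variables outside $G^-$. This holds for the query. Suppose that it holds for a call resolved with a non-unit clause. By closure, the matching places of the head hold variables outside $G^-$, and not $a$. So the clause is one for the symbol actually scanned, and the claim holds for its body atoms and the successor configurations. All leaves use accepting states. The plan is therefore an accepting computation tree.\hfill$\Box$

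\section{Appendix. Proof of Theorem~\ref{th.sorts}}\label{app.sorts}

\paragraph{All inner symbols are constants.}
Let $^*$ replace every inner subterm by $a$ and forget the sorts. On patterns, it erases the inner variables. We show that $(P,Q)$ is robustly safe iff the unsorted pair $(P^*,Q^*)$ is. Theorems~\ref{th.main} and~\ref{th.decide} then apply.

Let $(P',Q')$ be similar to $(P,Q)$ and have an available unification with $F_{\le n}$ unsafe. Applying $^*$ to an i-solution of $F_{\le n}$ gives one of $F_{\le n}^*$. A run of MMA on $F_{\le n}$ ends with action (6) on some $X\doteq t$. This equation is outer, as inner terms are variables or constants. Under $^*$, an action on an inner equation only adds or removes trivial equations, and each earlier action on an outer equation preserves the set of unifiers. So $F_{\le n}^*$ has the same unifiers as a set containing $X\doteq t^*$, and hence has none. The least $m$ with $F_{\le m}^*$ not unifiable gives an unsafe available unification for $(P'^*,Q'^*)$. This pair is similar to $(P^*,Q^*)$.

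Conversely, take a plan for $(P^*,Q^*)$ with a cycle avoiding $G$. It comes from a plan for $(P,Q)$ by erasing the inner variables. Repeat the construction of Section~\ref{sec.necessity}, keeping the inner variables like those of $D$, with two changes. In an outer argument, an occurrence $x$ of an inner variable is written $g(x)$, and is faced by $g(b)$ instead of $a$. An inner argument is its variable if it has one, and $b$ otherwise. The i-solution extends by mapping the inner variables to $b$, and the cycle still excludes a unifier. So we obtain a similar well-sorted pair which is not safe.

\paragraph{Some inner symbol $h$ is not a constant.}
Write $h(t)$ for $h(t,b,\ldots,b)$, and let $g$ be the symbol of the alphabet. Then $(P_M,Q_M)$ is well-sorted, with $W$, $Z$, $V$ and the arguments of $e$ inner, and all other variables and predicate arguments outer. If $M$ halts, this pair is not safe, as in Lemma~\ref{lem.counter}.

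Suppose that $M$ does not halt, and take a similar well-sorted pair. By Lemma~\ref{lem.counter}, its available unifications of $e$-atoms are safe. Consider any other available unification. We show that $F_{\le n}$ is safe.

Call the maximal inner subterms occurring in $F_{\le n}$ \emph{items}. Inner variables come only from the query and from the head of a halting clause, and each occurs once in $F_{\le n}$. So the items are linear, and distinct items share no variable.

Run MMA on outer equations only, dealing with $F_1,\ldots,F_n$ in turn. When the turn of $F_j$ comes, its sides from the call have no outer variables. For $j=1$ this holds because the query has none. If it holds for $j$, then each outer equation derived from $F_j$ has a side without outer variables, so (6) is not performed. Unless (2) is performed, all outer variables of the head become bound to terms without outer variables. All variables of the body occur in the head, so the claim holds for $j+1$.

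If (2) is performed, there is no i-solution and we are done. Otherwise we reach solved equations for the outer variables and a set $B$ of equations between items. The items are unchanged, as only outer variables have been substituted. So $F_{\le n}$ is safe iff $B$ is.

Group the items into the connected components of $B$, viewed as a graph. Take a fresh variable $T_C$ for each component $C$, and let $B'$ consist of the equations $T_C\doteq t$ for $t\in C$. Then $B'$ has a unifier, or an i-solution, exactly when $B$ has. Each variable in a right side occurs only once in $B'$. So $B'$ is acyclic, and hence safe by Lemma~\ref{lem.acyclic}.

Thus $(P_M,Q_M)$ is robustly safe iff $M$ does not halt.\hfill$\Box$

\end{document}
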